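\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{\Large\bf Stability of Constrained Primal-Dual Dynamics with Lags and Delays: An Exact Low-Gain Phase Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact low-gain stability criterion for discrete-time projected primal-dual gradient dynamics. Each block of variables has its own stable, scalar, time-invariant filters, which model sampling, delay, momentum, extrapolation or plant dynamics, and all partial gradients are evaluated at one common point. We show that the dynamics are stable on all smooth convex-concave problems with a saddle point if and only if they are stable on scalar bilinear ones. Equivalently, the smallest primal and the smallest dual phase margin must have a nonnegative sum at low frequency. Thus lead on one side compensates lag on the other, and the subsystems need not all be passive. When the test is met, the averaged iterates have an $O(1/N)$ gap at gains that need no strong convexity margin, and a positive sum makes the iterates converge. When it fails, the order of the failure gives the exact exponent of the condition number in the low-gain complexity. Lagrangians with curved inequality constraints are convex-concave only for feasible multipliers. For them we require that the filters keep the multipliers feasible, and that either the sum is nonzero to first order or the multipliers are unfiltered. An example shows that some such restriction is needed. The criterion is applied to energy management in buildings, with the thermal dynamics inside the loop.
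\end{abstract}

\section{Introduction}
Primal-dual gradient dynamics \cite{AHU} solve a convex program by letting the decisions descend the Lagrangian while the prices ascend it. They suit networks and markets in which no single agent holds all the data, and their convergence in continuous time is well understood \cite{FP,CMC}. Kosaraju, Chinde, Pasumarthy, Kelkar and Singh \cite{source} analyzed them as an interconnection of a Brayton-Moser system and a switched multiplier system, both passive with differentiated port variables. The attraction of such an analysis is modularity, since a passive subsystem can be exchanged for another one \cite{WA}.

An implementation is usually not passive. Sampling, communication, averaging and physical actuators all add phase lag. The primal-dual loop can contain lossless oscillations, so even a small lag can destabilize it. One remedy is to keep every subsystem passive, with added zeros or scattering transformations \cite{Yam,Hat}. Another is to separate time scales, which uses an exponential stability margin of the ideal dynamics \cite{Bia,SP}. The optimization literature treats particular schemes, such as extrapolation \cite{CP,HA}, reflected gradients \cite{MT}, virtual queues \cite{YN} and negative momentum \cite{Gid}. Plain alternation was recently shown to have an $O(1/N)$ ergodic rate in matrix games \cite{Nan1,Nan2}. Frequency-domain tests are available for methods that apply one filter to all variables \cite{AP}. We are not aware of a result that decides which combinations of different primal and dual filters are stable on all convex problems.

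Buildings show why the question matters. The energy management scheme in \cite{source} uses the steady state of the thermal model. In operation the measured temperatures follow their set-points with a long lag, and the comfort cost may be almost flat. The occupants cannot remove this lag, so one would like the coordinator who sets the prices to compensate for it alone.

\subsection*{Motivations and main contributions}
The simplest saddle function, $xy$, turns the dynamics into an LC oscillator. Its stability depends only on the total phase around the loop. Passivity asks for more, namely that each half of the loop have the right phase. We prove that at low gain the total phase is also all that matters for nonlinear constrained problems.

We associate with the filters a function $\theta(\omega)$, the sum of the smallest primal and the smallest dual phase margin. For smooth convex-concave problems with a saddle point, and for small gains, there are three cases (Theorem \ref{thm} and Proposition \ref{prop:converse}).
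\begin{itemize}
\item If $\theta>0$ at low frequency, the iterates converge on every problem.
\item If $\theta\equiv0$, they stay bounded, and they converge under strict convexity. In both of these cases the ergodic gap is $O(1/N)$, and strongly convex-concave problems with condition number $\kappa$ need $O(\kappa)$ steps per digit.
\item If $\theta$ is negative of order $\omega^\nu$, every small gain is unstable on some strongly convex quadratic problem, and the best low-gain complexity is of order $\kappa^{1+1/\nu}$.
\end{itemize}
For curved inequality constraints these statements need the restrictions in Assumption \ref{ass}, and Proposition \ref{prop:counter} shows that they cannot simply be dropped. All constants depend on the filters only. They do not depend on the dimension or the constraint sets.

The model for a statement of this kind is Dahlquist's theorem that a linear test decides the nonlinear stability of one-leg methods on monotone problems \cite{Dah}. Monotonicity alone does not allow phase to be traded between blocks (Remark \ref{rem:monotone}). We start instead from the idea in \cite{source} of differentiating both ports, and replace the derivative by differences over all time lags. This produces multipliers of Zames-Falb type \cite{ZF,WB}, which are familiar in the analysis of algorithms \cite{LRP}. The lagged inequality that we use expresses the cyclic monotonicity of the partial conjugate of a saddle function \cite{Roc}. The new steps are a construction of multipliers that match the phase of the filters exactly on a band of low frequencies, and an estimate showing that convexity absorbs the mismatch outside that band.

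\section{Preliminaries}
\subsection*{Brayton-Moser formulation}
Consider the convex program
\begin{equation}\label{program}
\underset{x\in X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b,\quad g(x)\le0 .
\end{equation}
Its multipliers $y=(\lambda,\mu)$ lie in $Y=\{(\lambda,\mu):\mu\ge0\}$, and its Lagrangian is
$P(x,y)=f(x)+\lambda^\top(Ax-b)+\mu^\top g(x)$. Put $z=(x,y)$. Away from the boundary of $Z=X\times Y$, the primal-dual flow has the Brayton-Moser form $\operatorname{diag}(-\tau_x,\tau_y)\dot z=\nabla P(z)$ with mixed potential $P$ \cite{BM,source}. We absorb the time constants by rescaling the coordinates.

More generally, we allow any closed convex sets $X\subset\R^n$ and $Y\subset\R^m$, and any potential $P$ that is convex in $x$ and concave in $y$. Write $\Phi=(\nabla_xP,-\nabla_yP)$. A point $z^*\in Z$ is a saddle point when $-\Phi(z^*)$ is normal to $Z$ at $z^*$.

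\subsection*{Signals and filters}
Signals are indexed by $k\in\mathbb Z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^2$ norm of a signal, and $\ip{\cdot}{\cdot}$ for either inner product. The delay is $(Sz)_k=z_{k-1}$, and $\Delta=1-S$. A filter $B=\sum_tB_tS^t$ has real coefficients with $|B|_1=\sum_t|B_t|<\infty$. Its symbol is $B(\omega)=\sum_tB_te^{-\mathrm it\omega}$, and its adjoint $B^*$ has the conjugate symbol.

\section{Passivity based formulation of the filtered dynamics}
Split $x$ into finitely many blocks $z^i$, $i\in I$, and $y$ into finitely many blocks $z^j$, $j\in J$. Suppose that $Z$ is a product of sets $Z_a$, one for each block $a\in I\cup J$. Each block has an input filter $F_a$ and an output filter $W_a$. These are causal, have exponentially decaying coefficients, and have unit gain at $\omega=0$. We call this list of filters a \emph{design}, and write $F,W$ for the block diagonal filters. Agents with equal filters can share a block, so a design does not limit their number. For a gain $h>0$ the dynamics are
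\begin{equation}\label{dyn}
\zeta=(\xi,\eta)=Wz,\qquad z_k=\Pi_Z\big(z_{k-1}-h\,(F\Phi(\zeta))_k\big),\quad k\ge1,
\end{equation}
where $\Pi_Z$ is the Euclidean projection. The initial condition is a bounded past $z_k\in Z$, $k\le0$. If the right side depends on $z_k$, we define $z_k$ by fixed-point iteration from $z_{k-1}$; the theorem below includes the convergence of this iteration. For a Lagrangian the step is explicit whenever the primal input filters contain a delay.

The \emph{phase margin} of block $a$ is
\[
\phi_a(\omega)=\frac\omega2+\arg\big(F_a(\omega)W_a(\omega)\big).
\]
It is the amount by which the phase of $F_aW_a/\Delta$ exceeds $-\pi/2$. A block with a negative margin is therefore not passive. The margins are odd and analytic near zero, so they are totally ordered for small $\omega>0$. Let $\phi_I$ be the smallest primal margin and $\phi_J$ the smallest dual margin in this order, and put
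\[
\theta=\phi_I+\phi_J .
\]
The design is \emph{balanced} if $\theta\equiv0$. Otherwise $\theta=\theta_0\omega^\nu+O(\omega^{\nu+2})$ with $\theta_0\neq0$ and $\nu$ odd. The design is then \emph{leading} if $\theta_0>0$ and \emph{lagging} if $\theta_0<0$, and $\nu$ is its \emph{order}. In terms of the mean delays $d_a=\sum_tt(F_{a,t}+W_{a,t})$,
\begin{equation}\label{slope}
\theta'(0)=1-\max_{i\in I}d_i-\max_{j\in J}d_j .
\end{equation}
Whenever this number is nonzero, $\nu=1$ and its sign gives the type of the design.

\begin{assumption}\label{ass}
Either $V=\R^m$, or $V=Y$ and the dual output filters have nonnegative coefficients. The potential $P$ is $C^1$ near $\R^n\times V$, is convex-concave on $\R^n\times V$, and has a saddle point $z^*$ on $Z$. At least one of the following holds:
\begin{itemize}
\item[(a)] $V=\R^m$;
\item[(b)] $F_j=W_j=1$ for all $j\in J$;
\item[(c)] $\theta'(0)\ne0$.
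\end{itemize}
\end{assumption}
For \eqref{program} with affine $g$, case (a) covers every design. For nonlinear convex $g$ one takes $V=Y$ and uses (b) or (c).

To expose the interconnection, move $z^*$ to the origin and put
\[
P_0(z)=h\big(P(z)-P(0)-\ip{\nabla P(0)}{z}\big),\qquad \Phi_0=h\big(\Phi-\Phi(0)\big).
\]
Let $\varphi(z)=h\ip{\Phi(0)}z$ on $Z$ and $\varphi=+\infty$ elsewhere. This function is convex and separable over the blocks, and $0\in\partial\varphi(0)$. The dynamics \eqref{dyn} are the case $e_k=0$, $k\geq1$, of
\begin{equation}\label{loop}
\Delta z+Fv+p=e,\qquad p_k\in\partial\varphi(z_k),\qquad v=(u,-s)=\Phi_0(\zeta),\qquad\zeta=Wz .
\end{equation}
We treat the potential and the projected integrators separately and then connect them. The longer proofs are in the Appendix.

\subsection{The mixed potential}
For $t\in\mathbb Z$ define the lagged supply
\[
\cD_t=\ip{(1-S^t)u}{\xi}-\ip{(1-S^{-t})s}{\eta}.
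\]
The sum $\cD_t+\cD_{-t}=\ip{(1-S^t)v}{(1-S^t)\zeta}$ has a difference at both ports, as in \cite{source}. We need each of the two terms separately. In each of them the primal and dual ports are shifted in opposite directions, which is what allows phase to be traded.

\begin{proposition}\label{prop:potential}
Let $\zeta$ be square summable with values in $\R^n\times V$ and $|\zeta_k|\le\varrho$. Let $\Phi_0$ be $\eps$-Lipschitz on the points of $\R^n\times V$ of norm at most $4\varrho$, and let $(u,-s)=\Phi_0(\zeta)$. Then $\cD_t\ge0$ for all $t$. Every even filter $H$ with $H(0)=0$ satisfies
\begin{equation}\label{highpass}
\|Hu\|\le\eps\|H\eta\|+\Big(2\eps|H|_1\sum_t|H_t|\cD_t\Big)^{1/2}.
\end{equation}
If $V=\R^m$, the same holds with $(u,\eta)$ replaced by $(s,\xi)$.
\end{proposition}
A nonlinear gradient can turn a slow input into a fast output. Inequality \eqref{highpass} says that it can do so only by dissipating.

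\subsection{Inequality constraints and the filtered integrators}\label{sec:mult}
Fix a scale $\ell\ge1$. Let $\alpha$ be the filter with coefficients $\alpha_t$ proportional to $(1+|t|/\ell)^{-2}$ and summing to one, and put $R=1-\alpha/10$. Fix once and for all a smooth even function $H_\circ:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $|\omega|\le\pi$ put
\[
H(\omega)=H_\circ(\ell\omega),\qquad\chi=1-H^2 .
\]
Let $\psi$ be real, odd and analytic near zero. Put $\psi_a=\psi$ on primal blocks and $\psi_a=-\psi$ on dual blocks. For large $\ell$, define filters by the symbols
\begin{equation}\label{mult}
M_a=R\big(H^2+\chi e^{\mathrm i\psi_a}\big),\qquad
\Lambda_a=R\big(H^2+\chi e^{\mathrm i\psi_a}\overline{W_a}/F_a\big),
\end{equation}
and let $M,\Lambda$ be the block diagonal filters. They are used only in the analysis. The energy dissipated at low frequency will be
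\begin{gather*}
\Gamma(z)=\sum_a\frac1{2\pi}\int_{-\pi}^{\pi}\chi R\,\Gamma_a\,|\hat z^a|^2\,d\omega,\\
\Gamma_a(\omega)=2\sin\frac\omega2\;\Big|\frac{W_a(\omega)}{F_a(\omega)}\Big|\,\sin\big(\phi_a(\omega)-\psi_a(\omega)\big),
\end{gather*}
where $\hat z$ is the Fourier transform of $z$.

\begin{proposition}\label{prop:integrators}
There are $\ell_0$ and $C$, depending only on the design and $\psi$, such that the following holds for $\ell\ge\ell_0$.
\begin{itemize}
\item[(i)] Each $B\in\{M_a,\Lambda_a\}$ has $\sum_tB_t=\frac9{10}$ and $\frac1{20}\alpha_t\le-B_t\le\frac3{20}\alpha_t$ for $t\ne0$. Moreover $|H_t|\le C\alpha_t$ for $t\neq0$, $|H|_1\le C$ and $|(1-H)\Delta|_1\le C/\ell$.
\item[(ii)] Let $z,p$ be finitely supported with $p_k\in\partial\varphi(z_k)$. Let $v$ be square summable and $e=\Delta z+Fv+p$. Then
\begin{equation}\label{ctrl}
\ip{\Lambda e}{z}\ge\ip{Mv}{Wz}+\tfrac9{10}\ip pz+\tfrac25\|H\Delta z\|^2+\Gamma(z)-C\|Hv'\|^2,
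\end{equation}
where $v'$ consists of the blocks of $v$ with $(F_a,W_a)\ne(1,1)$.
\end{itemize}
\end{proposition}

\subsection{The overall optimization problem}
The choice $\psi=(\phi_I-\phi_J)/2$ leaves every block with a margin $\phi_a-\psi_a\geq\theta/2$. The shortage of passivity in \eqref{ctrl} is confined to high frequencies, where \eqref{highpass} absorbs it. This leads to the main result. Write $\bar z_N=(\bar x_N,\bar y_N)=\frac1N\sum_{k=1}^Nz_k$.

\begin{theorem}\label{thm}
For every design there are constants $c>0$ and $K\ge1$, depending only on its filters, with the following property. Let Assumption \ref{ass} hold, and let $r>0$ bound $|z_k-z^*|$ for $k\le0$. Let $\nabla P$ be $L$-Lipschitz on the points of $\R^n\times V$ within distance $Kr$ of $z^*$, and let $hL\le c$.
\begin{itemize}
\item[(i)] If the design is leading or balanced, then $|z_k-z^*|\le Kr$ for all $k$. For all $N\geq1$ and all $(x,y)\in Z$ within distance $r$ of $z^*$,
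\begin{equation}\label{gap}
P(\bar x_N,y)-P(x,\bar y_N)\le\frac{Kr^2}{hN}.
\end{equation}
\item[(ii)] If the design is leading, $z_k$ converges to a saddle point. The same holds for a balanced design if $P(\cdot,y^*)$ is strictly convex.
\item[(iii)] Let $P$ be $\sigma$-strongly convex in $x$ and $\sigma$-strongly concave in $y$. If the design is lagging of order $\nu$, suppose also that $\sigma\ge KL(hL)^\nu$. Then
\[
|z_k-z^*|\le Kr\,e^{-ch\sigma k}.
\]
\end{itemize}
\end{theorem}

For \eqref{program}, take $x=x^*$ in \eqref{gap} and displace $y$ from $y^*$ by $r$ in the direction of the constraint violation. This bounds the violation at $\bar x_N$ by $Kr/(hN)$. If $r\ge|y^*|$, the choice $y=0$ and the saddle point inequality also give $|f(\bar x_N)-f(x^*)|\le Kr^2/(hN)$.

The converse needs only two coupled scalar variables. Choose blocks $i,j$ with $\phi_i=\phi_I$ and $\phi_j=\phi_J$, and one coordinate $x_1,y_1$ in each.

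\begin{proposition}\label{prop:converse}
For every design there is $c>0$ such that the following holds when $0<hL\le c$, there are no constraints, and
\[
P=\frac{\sigma_1}2|x|^2-\frac{\sigma_2}2|y|^2+\frac L2x_1y_1 .
\]
If the design is lagging of order $\nu$ and $0\le\sigma_1,\sigma_2\le cL(hL)^\nu$, then \eqref{dyn} has an exponentially growing solution with bounded past. If it is balanced and $\sigma_1=\sigma_2=0$, then \eqref{dyn} has a bounded solution that does not converge.
\end{proposition}

Consequently, the following three properties of a design are equivalent:
\begin{enumerate}
\item $\theta(\omega)\ge0$ for all small $\omega>0$.
\item At all small gains, the solutions are bounded for each unconstrained potential that is the product of one primal and one dual coordinate.
\item Conclusion (i) of Theorem \ref{thm} holds, with some $c$ and $K$, for all problems satisfying its hypotheses.
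\end{enumerate}

\begin{remark}\label{rem:kappa}
Let $\kappa=L/\sigma$, and consider gains with $hL\le c$. Part (iii) gives $O(1/(h\sigma))$ steps per digit. Order $1/(h\sigma)$ steps are also needed to halve the error for $P=\frac\sigma2(|x|^2-|y|^2)$ with a constant past, since each step moves by $O(h\sigma r)$. For a lagging design, Proposition \ref{prop:converse} forces $hL=O(\kappa^{-1/\nu})$, and part (iii) allows a gain of this order. The best worst-case complexity at low gain is therefore of order $\kappa$ for leading and balanced designs, and of order $\kappa^{1+1/\nu}$ for lagging ones.
\end{remark}

\begin{remark}\label{rem:monotone}
The theorem fails for general monotone fields. Suppose that a block $a$ of dimension at least two has a negative margin. A skew-symmetric linear field acting inside this block is monotone. The computation in Appendix D, with $i=j=a$, shows that it is unstable at small gain, whatever the other filters are.
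\end{remark}

\section{Building energy management formulation}
In \cite{source} a coordinator chooses zone temperatures $T$ and a supply $q$. The aim is to minimize discomfort plus generation cost, subject to a balance equation and comfort bounds. We allow any program \eqref{program} in the variables $(T,q)$ with $X$ the whole space, convex $C^2$ data and a KKT point. As before, $P$ is its Lagrangian.

\subsection{Thermal dynamics in the loop}
The resistance-capacitance model is $\mathcal C\dot T=-\mathcal GT+d+u_{\rm hvac}$. Here $\mathcal C$ is the positive diagonal matrix of capacitances, $\mathcal G$ is the symmetric positive definite conductance matrix, and $d$ is a known constant load. For a set-point $x$ we apply $u_{\rm hvac}=\mathcal Gx-d$ and hold it for a sampling period $t_s$. Then
\[
T_k=x_{k-1}+e^{-t_s\mathcal C^{-1}\mathcal G}(T_{k-1}-x_{k-1}).
\]
Let $\zeta_k=(T_k,q_k,y_k)$, and let $\mathsf r_k=\nabla_yP(\zeta_k)$ be the vector of constraint residuals, which depends only on $(T_k,q_k)$. After measuring $T_k$, the supplier, the coordinator and the zones update in turn:
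\begin{equation}\label{hvac}
\begin{aligned}
q_k&=q_{k-1}-h\,\partial_qP(\zeta_{k-1}),\\
y_k&=\Pi_Y\big(y_{k-1}+h\,\mathsf r_k+h\vartheta(\mathsf r_k-\mathsf r_{k-1})\big),\\
x_k&=x_{k-1}-h\,\mathcal C^{-1}\nabla_TP(\zeta_k).
\end{aligned}
\end{equation}
The only addition to the gradient laws is a proportional term $\vartheta\geq0$ in the prices.

\subsection{The required price lead}
Let $\tau_1\ge\tau_2\ge\dots$ be the thermal time constants, that is, the eigenvalues of $\mathcal G^{-1}\mathcal C$. Put $\vartheta_*=1/(e^{t_s/\tau_1}-1)$.

\begin{proposition}
If $\vartheta>\vartheta_*$, then from every initial state and for all sufficiently small $h$, $(T_k,q_k,y_k)$ converges to a KKT point. The bound on $h$ is that of Theorem \ref{thm} and needs no lower bound on the curvature of the cost. If $\vartheta<\vartheta_*$, then for every sufficiently small $h$ there is a strongly convex quadratic cost with one linear equality constraint for which the loop has an unbounded solution.
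\end{proposition}
\begin{proof}
Use coordinates that are orthonormal for $\mathcal C$ and diagonalize $\mathcal C^{-1}\mathcal G$. Then \eqref{hvac} has the form \eqref{dyn}. Mode $i$ has $F_i=1$ and $W_i=(1-e_i)S/(1-e_iS)$, where $e_i=e^{-t_s/\tau_i}$, so its mean delay is $1/(1-e_i)>1$. The supply has $F=S$ and the prices have $F=1+\vartheta\Delta$, both with $W=1$. Any initial temperature is produced by the past $x_k=T_0$, $k<0$. By \eqref{slope}, $\theta'(0)=\vartheta-\vartheta_*$. Apply Theorem \ref{thm}(ii) in case (c), or Proposition \ref{prop:converse} with $\sigma_1>0=\sigma_2$.
\end{proof}
Since $\vartheta_*<\tau_1/t_s$, it suffices that the lead time $\vartheta t_s$ of the prices be at least the slowest thermal time constant.

\section{Examples and limitations}
Table \ref{tab} applies the criterion to several designs. The first row agrees with the $\kappa^2$ complexity of simultaneous descent-ascent \cite{LCY}. For bilinear $P$ the second row is the alternating method of \cite{Nan1,Nan2}, and for general $P$ its dual step is proximal. The third row is the method of \cite{MT}. In the last two rows the primal agents do nothing about their lag, and a dual gain above the indicated threshold stabilizes all of them.

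\begin{table}[ht]
\centering\small
\caption{Designs with $W=1$. The last column is the leading term of $\theta$ when nonzero.}\label{tab}
\begin{tabular}{llll}
\hline\hline
Scheme&Primal $F_i$&Dual $F_j$&$\theta(\omega)$\\
\hline
Simultaneous Euler&$S$&$S$&$-\omega$\\
Arrow-Hurwicz&$S$&$1$&identically $0$\\
Optimistic gradient&$S(1+\Delta)$&$S(1+\Delta)$&$\omega$\\
Adams-Bashforth 2&$S(1+\Delta/2)$&$S(1+\Delta/2)$&$-\omega^3/2$\\
Momentum $\gamma\in[0,1)$&$(1-\gamma)S/(1-\gamma S)$&$1+\vartheta\Delta$&$(\vartheta-\frac\gamma{1-\gamma})\omega$\\
Unequal delays&$S^{d_i}$&$1+\vartheta\Delta$&$(\vartheta+1-\max_id_i)\omega$\\
\hline
\end{tabular}
\end{table}

The oscillator cannot distinguish the second row from its mirror image, in which the primal step is implicit and the multipliers are delayed. Curved constraints can. The second row satisfies condition (b), while the mirror image satisfies none of (a)--(c) when $V=Y$.

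\begin{proposition}\label{prop:counter}
Consider the balanced design $F_i=1$, $F_j=S$, $W=1$, with $h=1$. For every $c>0$ there is a program \eqref{program} in two variables, with strongly convex quadratic cost and smooth convex constraints, that has the following properties. With the inequality multipliers confined to $[0,1]$, its Lagrangian has a saddle point and a $c$-Lipschitz gradient on $\R^2\times Y$. Yet \eqref{dyn} has a nonconstant periodic solution along which $P(\bar x_N,y^*)-P(x^*,\bar y_N)$ tends to a positive limit.
\end{proposition}

Three further limits of the result should be noted. We do not compute the best constant $c$, and at large gain stability on quadratics need not imply nonlinear stability \cite{LRP}. We do not treat time-varying delays. Finally, the common evaluation point excludes fully explicit alternation for a general potential, which evaluates its two partial gradients at different points \cite{LCY}.

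\section{Conclusions}
At low gain and under Assumption \ref{ass}, a two-variable linear test decides whether a filtered primal-dual scheme is stable on all smooth convex-concave problems, and it gives the exponent of the condition number in the complexity. Passivity of each subsystem can be replaced by a condition on the sum of two phases. In the building problem this lets the coordinator compensate for the thermal lag of every zone with one proportional gain. Designs of order $\nu\ge3$ with curved constraints and filtered multipliers remain open, as do the best admissible gains.

\section*{APPENDIX}
Below, $C$ denotes constants that depend only on the design and on the functions $\psi$ in use. In particular they are independent of $\ell$, of $h$ and of the problem.

\subsection*{A. Proof of Proposition \ref{prop:potential}}
Put
\[
D_{k,l}=P_0(\zeta_l)-P_0(\zeta_k)+\ip{u_k}{\xi_k-\xi_l}+\ip{s_l}{\eta_k-\eta_l}.
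\]
This is the sum of
\[
P_0(\xi_l,\eta_k)-P_0(\zeta_k)-\ip{u_k}{\xi_l-\xi_k}
\quad\text{and}\quad
P_0(\zeta_l)+\ip{s_l}{\eta_k-\eta_l}-P_0(\xi_l,\eta_k),
\]
which are nonnegative by convexity and concavity. Since $|P_0(\zeta_k)|\le\eps|\zeta_k|^2/2$, the series $\sum_kD_{k,k+t}$ converges absolutely. The values of $P_0$ cancel in it, and its sum is $\cD_t$. Hence $\cD_t\ge0$.

Fix $k$ and a probability vector $(w_t)$. Let $\bar\eta=\sum_tw_t\eta_{k-t}\in V$ and
\[
\Psi(x)=P_0(x,\bar\eta)-\sum_tw_t\big[P_0(\zeta_{k-t})+\ip{u_{k-t}}{x-\xi_{k-t}}\big].
\]
Concavity in $y$, followed by convexity in $x$, gives $\Psi\ge0$ on $\R^n$. The bound $P_0(\xi_k,\bar\eta)\le P_0(\zeta_k)+\ip{s_k}{\bar\eta-\eta_k}$ gives $\Psi(\xi_k)\le\sum_tw_tD_{k-t,k}$.

We have $|(\xi_k,\bar\eta)|\le\sqrt2\varrho$ and $|\nabla\Psi(\xi_k)|\le(1+\sqrt2)\eps\varrho$. A gradient step for $\Psi$ from $\xi_k$ with step size $1/\eps$ therefore stays in the region where the Lipschitz bound holds. It lowers $\Psi$ by at least $|\nabla\Psi(\xi_k)|^2/(2\eps)$. Since $\Psi\geq0$,
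\begin{equation}\label{average}
\Big|\nabla_xP_0(\xi_k,\bar\eta)-\sum_tw_tu_{k-t}\Big|^2\le2\eps\sum_tw_tD_{k-t,k}.
\end{equation}

As $\sum_tH_t=0$, we can write $H_t=\frac12|H|_1(w_t^+-w_t^-)$ with probability vectors $w^\pm$ of disjoint support. The corresponding means satisfy $\frac12|H|_1(\bar\eta^+-\bar\eta^-)=(H\eta)_k$. Apply \eqref{average} to both, and use the Lipschitz bound between $(\xi_k,\bar\eta^+)$ and $(\xi_k,\bar\eta^-)$. This gives
\[
|(Hu)_k|\le\eps|(H\eta)_k|+\Big(2\eps|H|_1\sum_t|H_t|D_{k-t,k}\Big)^{1/2}.
\]
Taking the $\ell^2$ norm in $k$ proves \eqref{highpass}. If $V=\R^m$, apply the same argument to $-P_0$ with the roles of $x$ and $y$ exchanged. This replaces $D_{k,l}$ by $D_{l,k}$, which is harmless because $H$ is even. \qed

\subsection*{B. Proof of Proposition \ref{prop:integrators}}
(i) Suppose that a smooth symbol $E$ is supported in $|\omega|\le2/\ell$, with $|E|\le E_\circ$ and $|E''|\le E_\circ\ell^2$. Estimating its Fourier coefficients directly, and after two integrations by parts, gives $|E_t|\le CE_\circ\alpha_t$. We may take $E_\circ=C$ for $1-H$, and $E_\circ=C/\ell$ for $(1-H)\Delta$. This proves the claims about $H$.

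Each filter in \eqref{mult} has the form $B=R(1+E)$ with $E=\chi\,(\mathsf n-1)$. Here $\mathsf n$ is analytic near zero, $\mathsf n(0)=1$ and $\mathsf n(-\omega)=\overline{\mathsf n(\omega)}$. The coefficients of $E$ are thus real, and we may take $E_\circ=C/\ell$. Also $\sum_l\alpha_l\alpha_{t-l}\le8\alpha_t$, since one of $|l|$ and $|t-l|$ is at least $|t|/2$. Hence
\[
\big|B_t+\tfrac1{10}\alpha_t\big|\le C\alpha_t/\ell\le\tfrac1{20}\alpha_t\qquad(t\ne0)
\]
for large $\ell$. Finally $B(0)=R(0)=\frac9{10}$.

(ii) We bound the three terms of $\ip{\Lambda e}z$ block by block. Let $\varphi_a$ be the part of $\varphi$ on block $a$. The subgradient inequality gives
\[
\ip{(1-S^t)p^a}{z^a}=\sum_k\ip{p_k^a}{z^a_k-z^a_{k+t}}\ge\sum_k\big(\varphi_a(z^a_k)-\varphi_a(z^a_{k+t})\big)=0 .
\]
By (i), $\Lambda_a=\frac9{10}+\sum_{t\ne0}|\Lambda_{a,t}|(1-S^t)$. Therefore $\ip{\Lambda p}z\ge\frac9{10}\ip pz$.

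Next, $1-e^{-\mathrm i\omega}=2\mathrm i\sin(\omega/2)e^{-\mathrm i\omega/2}$, so
\[
\operatorname{Re}\big[\Lambda_a(\omega)(1-e^{-\mathrm i\omega})\big]=R\big(\tfrac12H^2|1-e^{-\mathrm i\omega}|^2+\chi\Gamma_a\big).
\]
The symbol of $R$ is real and lies in $[\frac9{10},\frac{11}{10}]$. Hence $\ip{\Lambda\Delta z}z\ge\frac9{20}\|H\Delta z\|^2+\Gamma(z)$.

Finally, the low-frequency parts cancel exactly in
\[
\Lambda_aF_a-W_a^*M_a=RH^2(F_a-W_a^*).
\]
The symbol of $F_a-W_a^*$ is bounded by $C|1-e^{-\mathrm i\omega}|$, and it vanishes when $F_a=W_a=1$. Thus
\[
\ip{\Lambda Fv}z\ge\ip{Mv}{Wz}-C\|Hv'\|\,\|H\Delta z\| .
\]
Adding the three bounds and using Young's inequality proves \eqref{ctrl}. \qed

\subsection*{C. Proof of Theorem \ref{thm}}
Put $\eps=hL$ and $K_1=4\sum_t\max_a|W_{a,t}|$. Fix $\beta\in(0,1)$ such that the coefficients of all $F_a,W_a$ are $O(\beta^{2t})$. We enlarge $\ell_0$ and $K$, and reduce $c$, finitely many times. A lagging design is considered only under the hypotheses of (iii).

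\paragraph{Step 1: the interconnection.}
Let $z,p$ be finitely supported with $p_k\in\partial\varphi(z_k)$ and $|z_k|\le\varrho$. Suppose that $\Phi_0$ is $\eps$-Lipschitz on its domain up to radius $K_1\varrho$, and define $\zeta,v,e$ by \eqref{loop}. By Assumption \ref{ass}, $\zeta_k\in\R^n\times V$. Put
\[
\cE=\ip v\zeta+\ip pz,\qquad\cD=\sum_t\alpha_t\cD_t .
\]
By monotonicity, every term in the two series defining $\cE$ is nonnegative.

All primal blocks have the same filter $M_i$, and all dual blocks have its adjoint. Hence
\[
\ip{Mv}\zeta=\tfrac9{10}\ip v\zeta+\sum_{t\ne0}|M_{i,t}|\cD_t ,
\]
and Propositions \ref{prop:potential} and \ref{prop:integrators} give
\begin{equation}\label{raw}
\ip{\Lambda e}z\ge\tfrac9{10}\cE+\tfrac1{20}\cD+\tfrac25\|H\Delta z\|^2+\Gamma(z)-C\|Hv'\|^2 .
\end{equation}
The symbol of $H$ vanishes for $|\omega|\le1/\ell$, so $\|H\zeta\|\le C\ell\|H\Delta z\|$. In case (b), $v'$ has only primal blocks. In cases (a) and (b), \eqref{highpass} therefore gives
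\[
\|Hv'\|^2\le C\eps^2\ell^2\|H\Delta z\|^2+C\eps\cD .
\]
So there is $c_1>0$ such that, in these two cases and for $\eps\ell\le c_1$,
\begin{equation}\label{absorbed}
\ip{\Lambda e}z\ge\tfrac9{10}\cE+\tfrac13\|H\Delta z\|^2+\Gamma(z).
\end{equation}
We also have $\|z^a-\zeta^a\|\le C\|\Delta z^a\|\le C\|H\Delta z^a\|+C\|z^a\|/\ell$. For large $\ell_0$ this yields
\begin{equation}\label{recover}
\|z^a\|\le2\|\zeta^a\|+C\|H\Delta z^a\| .
\end{equation}

Now choose $\psi=(\phi_I-\phi_J)/2$, so that $\phi_a-\psi_a\ge\theta/2$ for small $\omega>0$. The functions $\Gamma_a$ are even. For large $\ell_0$ they satisfy, on the support of $\chi$,
\[
\Gamma_a\ge0\ \text{ (balanced)},\quad
\Gamma_a\ge|\omega|^{\nu+1}/C\ \text{ (leading)},\quad
\Gamma_a\ge-C|\omega|^{\nu+1}\ \text{ (lagging)}.
\]
We claim that, for small $\eps$ and a suitable $\ell\geq\ell_0$,
\begin{equation}\label{master}
\ip{\Lambda e}z\ge\tfrac14\|H\Delta z\|^2+\tfrac12\cE+\tfrac12\Gamma^+,
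\end{equation}
where $\Gamma^+=\Gamma(z)\geq0$ for leading and balanced designs and $\Gamma^+=0$ for lagging ones.

For leading and balanced designs take $\ell=\ell_0$. In cases (a) and (b) the claim follows from \eqref{absorbed}. For a leading design, $H^2+\chi=1$ implies
\begin{equation}\label{diffs}
\|\Delta^{(\nu+1)/2}z\|^2\le C\big(\|H\Delta z\|^2+\Gamma(z)\big).
\end{equation}
In case (c) we have $\nu=1$ and $\|Hv\|\le C\|\Delta v\|\le C\eps\|\Delta z\|$. The claim then follows from \eqref{raw} and \eqref{diffs}.

For a lagging design take $\ell=c_1/\eps$. Then $\Gamma(z)\ge-C\eps^{\nu+1}\|z\|^2$. In case (c) we have $\nu=1$ and $\|Hv\|^2\le C\eps^2\|z\|^2$. So in all three cases
\[
\ip{\Lambda e}z\ge\tfrac9{10}\cE+\tfrac13\|H\Delta z\|^2-C\eps^{\nu+1}\|z\|^2 .
\]
Strong convexity and concavity give $\cE\ge h\sigma\|\zeta\|^2$. Together with \eqref{recover}, this gives
\begin{equation}\label{strong}
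\|z\|^2\le\frac{8\cE}{h\sigma}+C\|H\Delta z\|^2 .
\end{equation}
Since $h\sigma\ge K\eps^{\nu+1}$, the claim follows for large $K$ and small $\eps$.

\paragraph{Step 2: a finite horizon.}
Let $z$ now solve \eqref{dyn} up to time $N$, with $|z_k|\le\varrho$ for all $k\le N$. Keep the Lipschitz bound up to radius $K_1\varrho$. Put
\[
\rho_k=\sum_{t\ge0}\beta^t|z_{k-t}|,\qquad U=\max_{1\le k\le N}|z_k| .
\]
Let $\tilde z,\tilde p$ agree with $z,p$ on $[1,N]$ and vanish elsewhere. Since $0\in\partial\varphi(0)$, Step 1 applies to them. Let $\tilde\zeta,\tilde v,e,\cE,\Gamma^+$ be the associated quantities. With $\mathbf 1_k$ the unit impulse at time $k$,
\begin{equation}\label{ends}
e=z_0\mathbf 1_1-z_N\mathbf 1_{N+1}+e',\qquad\sum_k|e'_k|\le C\eps(\rho_0+U).
\end{equation}
Indeed, $e'_k$ vanishes for $k\le0$, equals $(F(\tilde v-v))_k$ for $1\le k\le N$, and equals $(F\tilde v)_k$ for $k>N$. For $k\le N$ we have $|\tilde v_k-v_k|\le\eps|\tilde\zeta_k-\zeta_k|$, and $\tilde\zeta_k-\zeta_k$ depends only on the past. The exponential decay of the filters then bounds the two parts of $e'$ by $C\eps\rho_0$ and $C\eps U$.

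By Proposition \ref{prop:integrators}(i), $|(\Lambda^*\tilde z)_k|\le2U$ for all $k$. Since $\tilde z_{N+1}=0$, we have the better bound $|(\Lambda^*\tilde z)_{N+1}|\le\frac3{20}U$. Hence
\begin{equation}\label{supply}
\ip{\Lambda e}{\tilde z}\le\big(\tfrac3{20}+C\eps\big)U^2+C\rho_0U .
\end{equation}
On the other hand, $(\Delta\tilde z)_{N+1}=-z_N$ and $|(1-H)\Delta|_1\le C/\ell$. So
\[
\|H\Delta\tilde z\|\ge|z_N|-CU/\ell .
\]
First use a horizon at which the maximum $U$ is attained. For large $\ell_0$, \eqref{master} and \eqref{supply} then give
\[
\tfrac15U^2\le\big(\tfrac3{20}+C\eps\big)U^2+C\rho_0U .
\]
For small $\eps$ this bounds $U$. Returning to the horizon $N$, we obtain
\begin{equation}\label{key}
U\le C_0\rho_0,\qquad\|H\Delta\tilde z\|^2+\cE+\Gamma^+\le C\rho_0^2,
\end{equation}
where $C_0$ depends only on the design.

\paragraph{Step 3: existence and boundedness.}
Put $K_0=\max\{1,C_0/(1-\beta)\}$ and take $K\ge3K_1K_0$. Suppose that $|z_k|\le K_0r$ for $k<N$. The projection is nonexpansive and $\Pi_Z(-h\Phi(0))=0$. For small $\eps$, the right side of \eqref{dyn}, as a function of $z_N$, is therefore a contraction of $\{z\in Z:|z|\le2K_0r\}$ into itself. So $z_N$ is well defined. Step 2 with $\varrho=2K_0r$ gives $|z_N|\le C_0\rho_0\le K_0r$. By induction this bound holds at all times.

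It follows that \eqref{key} holds for every horizon and from every starting time. By the choice of $K$, it also holds with $z^*$ replaced by any saddle point of norm at most $K_0r$.

\paragraph{Step 4: the rates.}
Let $z^\circ=(x,y)\in Z$ with $|z^\circ|\le r$. Convexity and concavity give, for $1\le k\le N$,
\[
P_0(\tilde\xi_k,y)-P_0(x,\tilde\eta_k)+\varphi(z_k)-\varphi(z^\circ)
\le\ip{\tilde v_k}{\tilde\zeta_k}+\ip{p_k}{z_k}-\ip{\tilde v_k+p_k}{z^\circ}.
\]
The first two terms on the right sum to at most $\cE\le Cr^2$. The filters $F_a$ have unit gain, so $\sum_{k\in\mathbb Z}(\tilde v_k+\tilde p_k)=\sum_ke_k$, which is $O(r)$ by \eqref{ends}. The tail $\sum_{k>N}|\tilde v_k|$ is also $O(r)$. The whole right side therefore sums to at most $Cr^2$.

Similarly, the mean of $\tilde\zeta_k$ over $[1,N]$ is within $Cr/N$ of $\bar z_N$. On the region concerned $|\nabla P_0|\le Cr$. Jensen's inequality now gives
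\[
P_0(\bar x_N,y)-P_0(x,\bar y_N)+\varphi(\bar z_N)-\varphi(z^\circ)\le Cr^2/N .
\]
The left side equals $h\big(P(\bar x_N,y)-P(x,\bar y_N)\big)$. This proves (i).

Under the hypotheses of (iii), \eqref{strong} holds for every design, and $h\sigma\le\eps\le1$. Apply \eqref{key} from time $l$ and let $N\to\infty$. This gives $\sup_{k>l}|z_k|\le C\rho_l$ and $\sum_{k>l}|z_k|^2\le C\rho_l^2/(h\sigma)$. Since $\rho_k=\beta\rho_{k-1}+|z_k|$, the same bounds hold with $\rho_k$ in place of $|z_k|$. Consequently
\[
N\rho_{l+N}^2\le C\sum_{k=l+1}^{l+N}\rho_k^2\le\frac{C\rho_l^2}{h\sigma}.
\]
Thus $\rho$ halves within $C/(h\sigma)$ steps, which proves (iii).

\paragraph{Step 5: convergence of the iterates.}
A \emph{limit orbit} is a pointwise limit on $\mathbb Z$ of shifts $(z_{k_n+t})_t$ with $k_n\to\infty$. Limit orbits exist and are bounded by $K_0r$. By dominated convergence they solve \eqref{dyn} at all times.

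It suffices to find one constant limit orbit. Its value $z^\infty$ satisfies $z^\infty=\Pi_Z(z^\infty-h\Phi(z^\infty))$, so it is a saddle point. Measured from $z^\infty$, the numbers $\rho_{k_n}$ tend to zero. Then \eqref{key}, centered at $z^\infty$ and started at $k_n$, gives $z_k\to z^\infty$.

For a leading design, \eqref{diffs} and \eqref{key} give $(\Delta^{(\nu+1)/2}z)_k\to0$. Every limit orbit is then a bounded polynomial in time, and hence constant.

Let the design be balanced, so that (a) or (b) holds. We have
\[
\ip{\Phi_0(\zeta_k)}{\zeta_k}\ge P_0(\xi_k,0)-P_0(0,\eta_k)\ge P_0(\xi_k,0).
\]
By strict convexity, $P_0(\xi,0)>0$ for $\xi\ne0$. For $k\le N$ the value $\tilde\zeta_k$ does not depend on $N$, and it differs from $\zeta_k$ by a quantity tending to zero. The bound on $\cE$ in \eqref{key} therefore gives $\xi_k\to0$.

Take a limit orbit, on which $\xi\equiv0$, and truncate it to $[1,N]$. Then $\tilde\xi$ decays exponentially away from the two endpoints, so $\|\tilde\xi\|\le Cr$. By \eqref{recover} and \eqref{key}, $\|\tilde x\|\le Cr$ uniformly in $N$.

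Now use \eqref{absorbed} and \eqref{supply} with $\psi(\omega)+\omega$ in place of $\psi(\omega)$. We may assume that $\ell_0$ and $c$ are admissible for this choice too. On the support of $\chi$, the dual blocks now have $\Gamma_j\ge\omega^2/C$, and the primal blocks have $\Gamma_i\ge-C$. Hence
\[
\|\Delta\tilde y\|^2\le C\big(r^2+\|\tilde x\|^2\big)\le Cr^2
\]
uniformly in $N$. The differences along our limit orbit thus tend to zero, so it has a constant limit orbit of its own. By a diagonal argument, that constant orbit is also a limit orbit of $z$. This proves (ii). \qed

\subsection*{D. Proof of Proposition \ref{prop:converse}}
Put $t=hL/2$ and $B_a(\omega)=(1-e^{-\mathrm i\omega})/(F_a(\omega)W_a(\omega))$, which is analytic near zero. Let $\omega$ be small with $\operatorname{Im}\omega\le0$. There is a nonzero solution proportional to $e^{\mathrm i\omega k}$, supported on the coordinates $x_1,y_1$, whenever
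\begin{equation}\label{char}
(B_i+h\sigma_1)(B_j+h\sigma_2)+t^2=0 .
\end{equation}
Its past is bounded, and its real and imaginary parts are real solutions.

By the definition of the margins, $B_iB_j=-G^2$, where $G=\Omega e^{-\mathrm i\theta/2}$ and $\Omega(\omega)=\omega+O(\omega^3)$ is analytic and real on the real axis. Let $\omega_0$ be the small real root of $\Omega=t$. If the design is balanced and $\sigma_1=\sigma_2=0$, then $\omega_0\ne0$ solves \eqref{char}. This gives an undamped oscillation.

For a lagging design, $G(\omega_0)-t=-\frac{\mathrm i}2\theta_0t^{\nu+1}(1+O(t))$, and $G'=1+O(t)$ near $\omega_0$. So $G=t$ has a root
\[
\omega_1=\omega_0+\tfrac{\mathrm i}2\theta_0t^{\nu+1}(1+O(t)),\qquad\operatorname{Im}\omega_1\le-\tfrac14|\theta_0|t^{\nu+1}.
\]
This settles the case $\sigma_1=\sigma_2=0$. Otherwise put $\sigma=\max(\sigma_1,\sigma_2)$. For small $c$ we have
\[
20h\sigma\le\min\big\{t/5,\ |\theta_0|t^{\nu+1}/8\big\}.
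\]
On the circle $|\omega-\omega_1|=20h\sigma$ we then have $|t^2-G^2|\ge10h\sigma t$. The remaining terms of \eqref{char} have modulus at most $3h\sigma t$ there. By Rouch\'e's theorem, \eqref{char} has a root inside the circle. Its imaginary part is negative, so the solution grows exponentially. \qed

\subsection*{E. Proof of Proposition \ref{prop:counter}}
Identify $\R^2$ with $\mathbb C$. Choose an integer $N\ge3$ so large that, with $\omega=2\pi/N$, the number $\gamma=2\sin(\omega/2)$ is at most $c/2$. Put $x_k=e^{\mathrm ik\omega}$ and
\[
l_1(x)=1+\frac{3(\operatorname{Re}x-1)}{1-\cos\omega},\qquad l_2(x)=-\frac54-\frac14\ip{x_1}x .
\]
Then $l_1(x_0)=1$ and $l_1(x_k)\le-2$ for $k\not\equiv0\pmod N$, while $-\frac32\le l_2(x_k)\le-1$ for all $k$.

Mollify $\max(l_1,l_2)$ with a narrow radial kernel. This gives a smooth convex function $g_\circ$ with bounded first and second derivatives. It equals $l_1$ near $x_0$ and $l_2$ near the other points $x_k$. Since the $x_k$ have mean zero, convexity gives $g_\circ(0)<0$.

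For $\delta\in(0,1)$ consider the cost $\frac{\delta^2}8|x|^2$, the equality constraint $\gamma x=0$, and the inequality constraints
\[
g_j(x)=\delta\,g_\circ(e^{-\mathrm ij\omega}x)\le0,\qquad j=0,\dots,N-1 .
\]
The origin is a saddle point. For small $\delta$, the gradient of the Lagrangian is $\min(c,2\gamma)$-Lipschitz on $\R^2\times Y$. We may assume $c<1$, so each implicit step has a unique solution. The dynamics are
\begin{gather*}
\lambda_k=\lambda_{k-1}+\gamma x_{k-1},\qquad
\mu_{j,k}=\Pi_{[0,1]}\big(\mu_{j,k-1}+g_j(x_{k-1})\big),\\
x_k=x_{k-1}-\tfrac{\delta^2}4x_k-\gamma\lambda_k-\sum_j\mu_{j,k}\nabla g_j(x_k).
\end{gather*}
Put $\lambda_k=(x_{k-1}-x_k)/\gamma$. Put $\mu_{j,k}=\delta$ if $k\equiv j+1\pmod N$, and $\mu_{j,k}=0$ otherwise.

The first equation holds because $x_k-2x_{k-1}+x_{k-2}=-\gamma^2x_{k-1}$. The second holds because $g_j(x_k)=\delta$ for $k\equiv j$ and $g_j(x_k)\le-\delta$ otherwise. Since $\nabla g_\circ(x_1)=-x_1/4$, we have $\sum_j\mu_{j,k}\nabla g_j(x_k)=-\frac{\delta^2}4x_k$. This cancels the gradient of the cost, so the third equation holds as well.

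The solution is periodic. The averages of $x_k$ and $\lambda_k$ tend to zero, and those of $\mu_{j,k}$ tend to $\delta/N$. The gap of the averages therefore tends to $-\delta^2g_\circ(0)>0$. \qed

\begin{thebibliography}{99}\small
\bibitem{AHU} K. J. Arrow, L. Hurwicz and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{FP} D. Feijer and F. Paganini, ``Stability of primal-dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{CMC} A. Cherukuri, E. Mallada and J. Cort\'es, ``Asymptotic convergence of constrained primal-dual dynamics,'' \emph{Systems \& Control Letters}, vol. 87, 2016.
\bibitem{source} K. C. Kosaraju, V. Chinde, R. Pasumarthy, A. Kelkar and N. M. Singh, ``Stability analysis of constrained optimization dynamics via passivity techniques,'' arXiv:1708.03212, 2017.
\bibitem{WA} J. T. Wen and M. Arcak, ``A unifying passivity framework for network flow control,'' \emph{IEEE Trans. Automatic Control}, vol. 49, 2004.
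\bibitem{Yam} S. Yamashita, T. Hatanaka, J. Yamauchi and M. Fujita, ``Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions,'' \emph{Automatica}, vol. 112, 2020.
\bibitem{Hat} T. Hatanaka, N. Chopra, T. Ishizaki and N. Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' \emph{IEEE Trans. Automatic Control}, vol. 63, 2018.
\bibitem{Bia} G. Bianchin, J. Cort\'es, J. I. Poveda and E. Dall'Anese, ``Time-varying optimization of LTI systems via projected primal-dual gradient flows,'' \emph{IEEE Trans. Control of Network Systems}, vol. 9, 2022.
\bibitem{SP} J. W. Simpson-Porco, ``Analysis and synthesis of low-gain integral controllers for nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 66, 2021.
\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging and Vision}, vol. 40, 2011.
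\bibitem{HA} E. Y. Hamedani and N. S. Aybat, ``A primal-dual algorithm with line search for general convex-concave saddle point problems,'' \emph{SIAM J. Optimization}, vol. 31, 2021.
\bibitem{MT} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optimization}, vol. 30, 2020.
\bibitem{YN} H. Yu and M. J. Neely, ``A primal-dual type algorithm with the $O(1/t)$ convergence rate for large scale constrained convex programs,'' arXiv:1604.02216, 2016.
\bibitem{Gid} G. Gidel et al., ``Negative momentum for improved game dynamics,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{Nan1} T. Nan, S. Das Gupta, G. Iyengar and C. Kroer, ``On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games,'' arXiv:2510.03855, 2025.
\bibitem{Nan2} T. Nan, G. Iyengar, C. Kroer and S. Das Gupta, ``AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games,'' arXiv:2609.32995, 2026.
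\bibitem{AP} I. Anagnostides and I. Panageas, ``Frequency-domain representation of first-order methods: A simple and robust framework of analysis,'' in \emph{Proc. Symposium on Simplicity in Algorithms}, 2022.
\bibitem{Dah} G. Dahlquist, ``G-stability is equivalent to A-stability,'' \emph{BIT}, vol. 18, 1978.
\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{WB} J. C. Willems and R. W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Automatic Control}, vol. 13, 1968.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optimization}, vol. 26, 2016.
\bibitem{Roc} R. T. Rockafellar, ``Monotone operators associated with saddle-functions and minimax problems,'' \emph{Proc. Symposia in Pure Mathematics}, vol. 18, part 1, 1970.
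\bibitem{BM} R. K. Brayton and J. K. Moser, ``A theory of nonlinear networks I,'' \emph{Quarterly of Applied Mathematics}, vol. 22, 1964.
\bibitem{LCY} J. Lee, H. Cho and C. Yun, ``Fundamental benefit of alternating updates in minimax optimization,'' in \emph{Proc. ICML}, 2024, arXiv:2402.10475.
\end{thebibliography}
\end{document}
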